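# Breaking Ties by Age: The Kesten–Stigum Threshold for Label Propagation with Many Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-temperature message passing on the sparse block model is a plurality vote. When the number $q$ of groups is large and the signal is weak, a node with several votes almost always faces a tie. We ask how much depends on the way ties are broken, and on how many labels a message may name. We fix the mean degree $c$ and the community strength $1<\delta<c$, and reveal a fraction $\rho$ of the labels. We consider non-backtracking rules that treat the labels symmetrically and whose running time is independent of the size of the graph. Random tiebreaking gives accuracy $O(\rho+1/q)$. If ties go instead to the label most recently confirmed by two neighbors, then for $\delta>\sqrt c$ the accuracy becomes bounded away from zero, uniformly in $q$ and $\rho\ge 1/q$. This threshold is optimal among rules naming boundedly many labels. Indeed, for $\delta<\sqrt c$ and $q\to\infty$, the critical fraction for rules naming $k$ labels is of order $k^{-(2p-2)/(2-p)}$, where $c(\delta/c)^p=1$. For $\delta>\sqrt c$ and $q\to\infty$, the accuracy of the best one-label rule jumps at $\rho\sim\mathrm{const}\cdot q^{1-p}/\ln^2q$, and we determine the constant.

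## I. Introduction

In the sparse stochastic block model, belief propagation (BP) amplifies weak information about the communities when their strength $\delta$ exceeds $\sqrt c$, the Kesten–Stigum threshold [1]. With enough groups there is also a hard regime below this threshold. There, cavity calculations show that the accuracy jumps when the fraction $\rho$ of revealed labels reaches a critical value [2].

Ver Steeg, Moore, Galstyan and Allahverdyan [3] reproduced much of this picture with a toy model in which each message is one label, chosen by plurality vote with random tiebreaking. They noticed two shortcomings. For $q=2$, breaking ties is worse than reporting them. Moreover, the strength needed to leave the paramagnetic fixed point appears to grow with $q$, while for BP it does not.

Unrestricted algorithms, in contrast, benefit from having many groups. A label seen in two different branches below a node is then almost certainly that node's label, an idea that goes back to Mossel [4]. Kanade, Mossel and Schramm [5] used it to show that any $\rho>0$ gives constant accuracy if $\delta>1$ and $q$ is large enough. Lee [6] recently proved that even very noisy boundary labels give asymptotically optimal accuracy on the tree in this regime. Related phenomena occur without supervision when $q\gg\sqrt N$ [7]. These methods compare many labels at once, and in [5] that number diverges as $\rho\to0$. As for restricted messages, Jain, Koehler, Liu and Mossel [8] proved that no finite alphabet reaches the Kesten–Stigum threshold for $q=2$.

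Here we ask what can be done, for large $q$, by messages that name one label or a few. A message may also carry any amount of information that does not refer to the labels, such as a confidence or an age. Scores that decay with distance have been used heuristically in label propagation [9], but we know of no threshold result for them.

Our upper bounds on accuracy concern rules that are non-backtracking, treat the labels symmetrically, use no shared randomness, and run for a number of rounds independent of the number of nodes. They are not bounds on general algorithms.

*Our Contributions.* We first show that the poor performance of the toy model at large $q$ can be repaired by changing its tiebreaking alone. When $\delta>\sqrt c$, favoring the most recently confirmed label turns any $\rho\ge1/q$ into constant accuracy (Theorem 1). When $1<\delta<\sqrt c$, no rule naming boundedly many labels can do this, and we find the tradeoff between $\rho$ and the number of labels up to constant factors as $q\to\infty$ (Theorem 2). Thus in the limit where $q\to\infty$ before $\rho\to0$, the threshold is $\delta=1$ for unrestricted messages but exactly $\delta=\sqrt c$ for short ones.

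We then let $\rho$ decrease with $q$. For $\delta>\sqrt c$ we find the exact asymptotics of the critical fraction for the best one-label rule. Naming $q^\omega$ labels, for any fixed $\omega<1$, lowers it by at most a constant factor (Theorem 3). The constant comes from a stationary form of the equation that Derrida and Retaux derived for their toy model of depinning [10].

## II. Partially Labeled Block Models

Give each of $N$ nodes an independent uniform label in $\{1,\dots,q\}$. Link two nodes with probability $q\alpha/N$ if their labels agree and $q\gamma/N$ otherwise. As in [3], put $c=\alpha+(q-1)\gamma$ and $\delta=\alpha-\gamma$. Each label is revealed independently with probability $\rho$.

We take $N\to\infty$ first, so the neighborhood of a node becomes a tree in which each node has $\mathrm{Poisson}(c)$ children. A child copies its parent's label with probability $\lambda=\delta/c$, and otherwise draws a new uniform label. All our statements refer to this tree.

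Throughout, $1<\delta<c$ are fixed. Define $p>1$ and $T$ by
$$c\lambda^p=1,\qquad \lambda^T=1/q .$$
Then $\delta=c^{1-1/p}=\lambda^{1-p}$, $c^T=q^p$ and $\delta^T=q^{p-1}$. The condition $\delta>\sqrt c$ is equivalent to $p>2$.

The letters $a$ and $C$ denote small and large positive constants that depend only on $c$ and $\delta$ and may change from line to line. We write $|\mu|$ for the total mass of a measure $\mu$.

## III. Message Passing with Short Lists

A message of *width* $k$ consists of a list of at most $k$ labels and a *tag* in an arbitrary standard Borel space. Permutations of the labels act on the list and leave the tag unchanged.

In round $t$, each node computes a message for its parent from its own label, if revealed, the messages its children sent in round $t-1$, and private coins. In round $0$ there are no incoming messages. The update is the same at all nodes and may depend on $t,q,c,\delta,\rho$. Its law must commute with permutations of the labels. We call such a scheme a *rule of width $k$*.

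The accuracy $\eta_t$ is the probability that the first label on the root's list in round $t$ is correct; an empty list counts as a random guess. Our upper bounds hold for any guess based on the root's message. Unlike [3], we count revealed nodes, which changes the accuracy by at most $\rho$.

The toy model of [3] has width one and no tag. A revealed node sends its label. Any other node sends a label with the most votes, chosen uniformly among such labels.

In the *age rule*, the tag is an age in $\{0,1,\dots,\infty\}$. A revealed node sends its label with age $0$. Any other node acts as follows.

* If some label has at least two votes, it sends a label with the most votes, with age $0$.
* If all votes are different, it sends the youngest and adds one to its age.
* If there are no votes, it sends a random label with age $\infty$.

Any remaining ties are broken uniformly. This is still a plurality vote, since ages are consulted only in a tie.

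## IV. Analysis for Plurality Voting

Under either rule, given a node's label, its incoming messages form a Poisson process. The mean number of correct votes is
$$\Lambda_t=\delta\eta_t+(c-\delta)/q .$$
Each wrong label has mean at most $c/(q-1)$. Hence some wrong label gets two or more votes with probability at most $c^2/q$.

We start with random tiebreaking. A lone correct vote can win only by being picked uniformly from all the votes. The probability that such a pick is correct is $\Lambda_t(1-e^{-c})/c\le\Lambda_t/c$, so
$$\eta_{t+1}\le\rho+\tfrac12\Lambda_t^2+\Lambda_t/c+1/q\le\lambda\eta_t+\delta^2\eta_t^2+\rho+C/q .$$
Since $\lambda<1$ and $\eta_0\le\rho+1/q$, induction gives
$$\eta_t\le C(\rho+1/q)\quad\text{for all }t. \tag{1}$$
(When $\rho+1/q$ is not small, (1) is trivial.) Thus for large $q$ the toy model needs a constant fraction of revealed labels, whatever the value of $\delta<c$.

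The age rule behaves differently. If a fraction $\iota$ of the messages have age $0$, then the youngest label within reach of a node is about $\log_c(1/\iota)$ steps away. It is correct with probability about $\iota^{1/p}$. Two such labels agree with probability about $\iota^{2/p}$, which exceeds $\iota$ exactly when $p>2$. We now make this precise.

**Theorem 1.** *Let $\sqrt c<\delta<c$. There are $\eta_*>0$ and $C$, depending only on $c$ and $\delta$, such that for all $q\ge2$ and $\rho\ge1/q$ the age rule has $\eta_t\ge\eta_*$ for every $t\ge C\ln(1/\rho)$.*

*Proof.* Since $\eta_t\ge\rho\ge1/q$, we may assume that $\rho$ is small and $q\ge2c^2$. Let $\iota_t$ be the probability that a round-$t$ message is correct and has age $0$. Then $\eta_t\ge\iota_t\ge\rho$. An unrevealed node sends such a message if it gets two correct votes and no wrong label is repeated. Therefore
$$\iota_{t+1}\ge a\Lambda_t^2\ge a\eta_t^2\ge a\iota_t^2. \tag{2}$$

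As $p>2$, we can fix $\theta<1$ with $\theta(\frac32-\frac1p)>1$. We claim there is a constant $\iota_*>0$ with the following property. If $\iota_t\le\iota_*$, and we put $M=\iota_t^\theta$ and $n=\lfloor\log_c(1/M)\rfloor$, then $\iota_s>M$ for some $t<s\le t+n+1$.

Suppose there is no such $s$. Note that $M\ge\rho\ge1/q$. For $0\le j\le n$, (2) gives $\Lambda_{t+j}\le C\sqrt M$. Also, a message in round $t+j$ has age $0$ with probability at most $M+c^2/q\le CM$.

Let $f_j$ be the probability that a message in round $t+j$ has age at most $j$. Then $f_0\le CM$ and $f_{j+1}\le CM+cf_j$, so $f_j\le CMc^j$.

Let $g_j$ be the probability that a message in round $t+j$ is correct and has age exactly $j$, so $g_0=\iota_t$. A node sends such a message in round $t+j+1$ if all of the following hold:

* it is unrevealed;
* it gets exactly one correct vote, and that vote has age $j$;
* it gets no wrong vote of age at most $j$, and no wrong label twice.

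By the independence properties of the Poisson process,
$$g_{j+1}\ge(1-\rho)(1-c^2/q)\,e^{-\Lambda_{t+j}-cf_j}\,\delta g_j\ge\delta g_j\exp\!\big(-C\sqrt M-CMc^j\big).$$
The exponents have a bounded sum over $j<n$. Hence
$$a\,\iota_tM^{-(1-1/p)}\le a\,\iota_t\delta^n\le g_n\le\eta_{t+n}\le C\sqrt M .$$
This says $\iota_t\le C\iota_t^{\theta(3/2-1/p)}$, which is false for small $\iota_t$. The claim follows.

Each use of the claim multiplies $\ln(1/\iota)$ by at most $\theta$ and takes $O(\ln(1/\iota))$ rounds. So $\iota_t$ exceeds $\iota_*$ within $C\ln(1/\rho)$ rounds. Whenever it later falls to $\iota_*$ or below, (2) shows that its first such value is at least $a\iota_*^2$. By the claim it returns above $\iota_*$ within a bounded number of rounds. During those rounds, (2) keeps it above a positive constant. ∎

The proof uses only ages up to $\log_c(1/\rho)$, so all larger ages can be replaced by $\infty$. The repair therefore costs $O(\log\log q)$ bits per message.

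## V. Analysis for Arbitrary Rules

We now bound the accuracy of every rule of width $k$. The idea is to test label $1$ against label $2$. A short list rarely names label $2$, so that label is a good proxy for all labels other than $1$.

Let $P_\sigma$ be the law of a message given that its sender has label $\sigma$, and let $P=\frac1q\sum_\sigma P_\sigma$. Put $L^\sigma=dP_\sigma/dP$, so $\sum_\sigma L^\sigma=q$. By symmetry, $L^\sigma$ takes the same value for all labels not on the list. With expectations taken under $P$, define
$$R=\frac{L^1+(q-1)L^2}{q},\qquad U=\frac{L^1}{R},\qquad H(z)=\mathbb E\,(L^1-zR)_+ .$$
Equivalently, $H(z)$ is the mean of $(1-z/U)_+$ under $P_1$. Since $U\le q$, we have $H(z)=0$ for $z\ge q$.

If we condition on the receiver's label instead, the likelihood ratios become $\hat L^\sigma=\lambda L^\sigma+1-\lambda$. These define $\hat R$, $\hat U$ and $\hat H$ in the same way. A subscript $t$ indicates the round.

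**Lemma 1.** *Let $\varepsilon=k/(q-1)$, let $z_*>0$ satisfy $\varepsilon+1/z_*<1$, and put $\lambda_*=\lambda/(1-\varepsilon-1/z_*)$. For every rule of width $k$:*

1. *$\eta_t\le z/q+H_t(z)$ for all $z\ge0$.*
2. *$\hat H_t(z)\le\lambda_*H_t(z/\lambda_*)$ for all $z\ge z_*$.*
3. *$\mathbb E[\hat R_t;\,\hat U_t>1]\le3\varepsilon$.*
4. *At a node with label $1$, let $\Pi$ be the product of those values $\hat U_t$ of its incoming messages that exceed $1$. For $z\ge1$,*
$$H_{t+1}(z)\le\rho(1-z/q)_++\mathbb E\,(1-z/\Pi)_+ .$$
*The same bound holds for $H_0$, with $\Pi=1$.*

*Proof.* Any of the labels $2,\dots,q$ can play the role of label $2$. The average of $R$ over these choices is $1$, and at most $k$ of them are listed. Hence, for any $f\ge0$,
$$\mathbb E(L^1-z)_+\le H(z),\qquad \mathbb E[f(L^1);\,2\text{ is listed}]\le\varepsilon\,\mathbb Ef(L^1). \tag{3}$$
The first inequality is Jensen's.

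For part 1, the best guess has accuracy $\frac1q\mathbb E\max_\sigma L^\sigma\le z/q+\mathbb E(L^1-z)_+$.

For part 2, write
$$\hat L^1-z\hat R=\lambda L^1-\big[\lambda zR+(1-\lambda)(z-1)\big].$$
Since $z-1\ge z(1-\varepsilon-1/z_*)/(1-\varepsilon)$, the bracket is at least
$$\frac{\lambda z}{\lambda_*}\min\Big(R,\frac1{1-\varepsilon}\Big).$$
If $2$ is not listed, then $L^1+(q-1-k)L^2\le q$, which gives $R\le1/(1-\varepsilon)$. So the minimum equals $R$, unless $2$ is listed and the minimum is at least $1$. By (3),
$$\hat H(z)\le\lambda H(z/\lambda_*)+\lambda\,\mathbb E\big[(L^1-z/\lambda_*)_+;\,2\text{ is listed}\big]\le\lambda(1+\varepsilon)H(z/\lambda_*).$$
Finally, $\lambda(1+\varepsilon)\le\lambda_*$.

For part 3, $\hat U>1$ means $\hat L^1>\hat L^2$, so one of the two labels is listed. If $1$ is listed, use $\hat R\le\hat L^1/q+\hat L^2$. If $2$ is listed, use $\hat R\le\hat L^1$. By (3) and symmetry, the total is at most $1/q+2\varepsilon\le3\varepsilon$.

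For part 4, note that
$$H(z)=\sup_A\Big[P_1(A)-\tfrac zqP_1(A)-\tfrac{z(q-1)}qP_2(A)\Big].$$
This cannot increase when an observation is processed, so we may replace the outgoing message by everything the node sees. For any observation, $U=\varphi(Z)$, where $Z=dP_1/dP_2$ and $\varphi(Z)=qZ/(Z+q-1)$. A revealed node with label $1$ has $U=q$.

At an unrevealed node, the total Poisson intensity does not depend on the label. So $Z$ is the product of the ratios $\hat L^1/\hat L^2$ of the incoming messages. The function $\varphi$ is increasing, and $\varphi(1)=1$. For $Z_1,Z_2\ge1$ we have $\varphi(Z_1Z_2)\le\varphi(Z_1)\varphi(Z_2)$, since this rearranges to $(Z_1-1)(Z_2-1)\ge0$. Thus $U\le\Pi$. ∎

This lemma determines, up to constants, how long the lists must be at and below the Kesten–Stigum threshold.

**Theorem 2.** *Let $1<\delta\le\sqrt c$, so that $1<p\le2$. There are $a,C,\eta_*>0$, depending only on $c$ and $\delta$, such that the following holds for every $k\ge1$ and $\rho>0$, once $q$ is large enough in terms of $c,\delta,k,\rho$.*

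*(a) If $\rho^{2-p}k^{2p-2}\le a$, every rule of width $k$ has $\eta_t\le C\rho^{1/p}$ for all $t$.*

*(b) If $\rho^{2-p}k^{2p-2}\ge C$, some rule of width $k$ has $\eta_t\ge\eta_*$ in some round $t$.*

*Proof of (a).* Let $n=\lceil\log_c(k/\rho)\rceil$, $z_*=\sqrt q$ and $z_j=q\lambda_*^j$. For large $q$ we have $z_j\ge z_*$ and $\lambda_*^j\le2\lambda^j$ for all $j\le n$.

Let $m_t$ be the mean number of factors in $\Pi$. There are two or more with probability at most $m_t^2/2$. By parts 2 and 4 of Lemma 1, for $1\le j\le n$,
$$H_{t+1}(z_j)\le\rho+\tfrac12m_t^2+c\hat H_t(z_j)\le\rho+\tfrac12m_t^2+c\lambda_*H_t(z_{j-1}).$$
Also $H_0(z_j)\le\rho$ and $H_t(z_0)=0$.

Suppose $m_s^2\le2\rho$ for all $s<t$. Iterating gives $H_t(z_j)\le C\rho\delta^j$. Then, by parts 2 and 3,
$$m_t=c\,\mathbb E[\hat L_t^1;\hat U_t>1]\le c\hat H_t(z_n)+3c\varepsilon z_n\le C(\rho\delta^n+k\lambda^n)\le C\rho^{1/p}k^{1-1/p}.$$
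Hence $m_t^2\le C\rho\,(\rho^{2-p}k^{2p-2})^{1/p}\le2\rho$ if $a$ is small. By induction the bounds hold for all $t$. Part 1, at $z=z_j$ with $j=\lceil\log_c(1/\rho)\rceil$, now gives $\eta_t\le C\rho^{1/p}$.

*Proof of (b).* The rule will run for a number of rounds independent of $q$. At a cost of $o(1)$ in accuracy, we may therefore assume that all newly drawn labels are distinct. Each label then occupies a connected part of the tree.

Suppose that in some round each node sends its true label with probability $m$, and an empty list otherwise. Call the former nodes *sources*. In round $0$ we can take $m=\rho$.

For the next $n$ rounds, each node passes on the union of the lists it receives, or an empty list if the union has more than $k$ labels. In one further round, a node sends a label that occurs in two of its incoming lists, if there is one. That label must be its own, so we have new sources, with some density $m'$.

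Call a source $n$ levels below a node *joined* to it if every edge between them copies the label. The mean number of joined sources is $m\delta^n$. Given a path to one of them, each of the $n$ nodes above it has $\mathrm{Poisson}(c)$ further children. So the mean number of other sources at that level is at most $Cmc^n$, and the mean number of other joined sources is at most $Cm\delta^n$.

The node's list contains its own label if there is exactly one joined source and there are at most $k$ sources in all. By Markov's inequality, this has probability at least
$$m\delta^n\big(1-Cm\delta^n-Cmc^n/k\big).$$
For $m$ below a small constant, take the largest $n\ge0$ for which both subtracted terms are at most $1/4$. The probability is then at least $a\min(1,m^{1/p}k^{1-1/p})$.

A node becomes a new source if two children that copy its label succeed in this way. Hence
$$m'\ge a\min\big(1,\;m\,(m^{2-p}k^{2p-2})^{1/p}\big).$$
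For $m\ge\rho$, the hypothesis gives $m'\ge\min(a,2m)$. We repeat the construction until $m$ exceeds a constant. ∎

For $p<2$, the critical fraction is thus of order $k^{-(2p-2)/(2-p)}$. In particular, no bounded width can replace $\sqrt c$ in Theorem 1 by a smaller number.

## VI. The Critical Fraction for Large $q$

We return to $\delta>\sqrt c$, and ask how far below $1/q$ the fraction $\rho$ can go. False agreements now matter, so a useful tag should act as a log-likelihood. Such a score starts at $T$, falls by one along each edge, and adds when two votes agree. This is the mechanism of the Derrida–Retaux recursion.

The continuum equation of that recursion is, after normalization, $\partial_tF=\partial_xF+\frac12F*F$ [10, Eq. (30)]. Reference [10] also observes that a cutoff creates an unstable fixed distribution. Here there are two cutoffs: certainty at the top, and competition for space on the list at the bottom.

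For $\ell>0$ and $h\ge0$, let $B(\ell,h)$ be the supremum of those $b$ for which some bounded measurable $F\ge0$ on $[0,\ell]$ satisfies
$$F(y)\ge b+\frac12\iint_{\substack{y_1,y_2\ge0\\ y-h\le y_1+y_2\le\ell}}F(y_1)F(y_2)\,dy_1dy_2\qquad(0\le y\le\ell). \tag{4}$$

**Lemma 2.** *We have $B(r\ell,rh)=r^{-2}B(\ell,h)$ for $r>0$, and $B$ is continuous for $\ell,h>0$. Moreover $1\le\ell^2B(\ell,h)<1.25$, and $\ell^2B(\ell,h)=1$ when $h\ge\ell$.*

*Proof.* Replacing $F(y)$ by $r^{-2}F(y/r)$ gives the scaling. Since $B$ is nonincreasing in each argument, scaling implies continuity. Now take $\ell=1$.

The constant function $F=2$ satisfies (4) with $b=1$. If $h\ge1$, the right side of (4) is a constant $F_0\le F$. Then $F_0\ge b+F_0^2/4$, which forces $b\le1$.

For the general upper bound we may take $h=0$ and $b>0$. Repeatedly replacing $F$ by the right side of (4) gives a decreasing sequence. Its limit satisfies $F'=-\frac12F*F$, $F\ge b$ and $F(1)=b$.

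This Volterra equation has a unique solution with $F(0)=r^2/2$. It is the Bessel profile $F(y)=rJ_1(ry)/y$, as one checks from its Laplace transform $\sqrt{s^2+r^2}-s$. Positivity forces $r$ to lie below the first positive zero of $J_1$. Since $(rJ_1(r))'=rJ_0(r)$, we get $b=rJ_1(r)\le j_0J_1(j_0)=1.248\ldots$, where $j_0$ is the first zero of $J_0$. ∎

For $0\le\omega<1$, define
$$\xi=\frac{1-\omega}{p},\qquad b_c(\omega)=B(1-2\xi,\xi).$$

**Theorem 3.** *Let $\sqrt c<\delta<c$. Fix $b>0$ and $0\le\omega<1$. The following holds for all sufficiently large $q$, with $C$ and $\eta_*>0$ depending only on $c$ and $\delta$.*

*(a) If $b<b_c(\omega)$ and $\rho\le b\,q^{1-p}/T^2$, then every rule of width $k\le q^{\omega+o(1)}$ has $\eta_t\le Cq^{-1/2}$ for all $t$.*

*(b) If $b>b_c(0)$ and $\rho\ge b\,q^{1-p}/T^2$, then some rule of width one has $\eta_t\ge\eta_*$ in some round $t$.*

So the best one-label rule has a sharp jump at $\rho\sim b_c(0)\,q^{1-p}/T^2$. For $\sqrt c<\delta\le c^{2/3}$ we have $p\le3$, and Lemma 2 makes the location explicit:
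$$\rho_c\sim\left(\frac{\ln c\;\ln(c/\delta)}{\ln(\delta^2/c)\;\ln q}\right)^{2}q^{-\ln\delta/\ln(c/\delta)} .$$
For larger $\delta$, this formula is correct up to a constant factor between $1$ and $1.25$.

*Proof of (a).* We average $H$ over one step of the score, and show that the result stays below a solution of (4).

**Setup.** Choose $0<\xi_1<\xi_2<\xi$ and $b'$ with $b<b'<B(1-2\xi_1,\xi_1)$. Apply Lemma 1 with $z_*=q^{\xi_1}$. Call a quantity *negligible* if it is bounded by a fixed negative power of $q$, uniformly in $t$ and in the rule. Then $\lambda_*-\lambda$ is negligible.

For the rest of this proof, write $\lambda$ for $\lambda_*$, and recompute $\delta$, $p$ and $T$ from $c$ and this $\lambda$. The hypothesis becomes $\rho\delta^T\le(b+o(1))T^{-2}$. The notation $O(\cdot)$ may depend on the choices made here, but not on $t$ or the rule.

Take a solution of (4) with parameters $(b',1-2\xi_1,\xi_1)$. For $x\in[\xi_1,1]$, let $F(x)$ be the right side of (4) evaluated at $y=x-\xi_1$, and set $F=0$ elsewhere. On $[\xi_1,1]$ this function is nonincreasing and Lipschitz, and it satisfies
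$$F(x)\ge b'+\frac12\int_x^1F*F. \tag{5}$$
Choose a bounded Lipschitz $G\ge F$ on $\mathbb R$ with $\|G-F\|_1\|F\|_\infty<b'-b$.

**The recursion.** Define $K$ and $v_t$ by
$$\delta^yK(y-s)=p(p-1)\int_{\lambda^{-s}}^{\lambda^{-s-1}}(1-z\lambda^y)_+\,z^{p-2}dz,$$
$$v_t(s)=p(p-1)\int_{\lambda^{-s}}^{\lambda^{-s-1}}H_t(z)\,z^{p-2}dz .$$
Rescaling $z$ shows that $K$ is indeed a function of $y-s$ alone. It vanishes on $(-\infty,0]$ and satisfies $K(y)\le C\delta^{-y}$. Summing over integer shifts of $s$ gives $\sum_{j\in\mathbb Z}K(y+j)=1$, and hence $\int K=1$. Note that $v_t(s)=0$ for $s\ge T$.

At a node with label $1$, the positive values of $y=\log_{1/\lambda}\hat U_t$ form a Poisson process on $(0,T]$. Let $\mu_t(dy)$ be its intensity multiplied by $\delta^y$, and put
$$u_t(s)=\int K(y-s)\,\mu_t(dy).$$
For $s\ge0$, this is the integral defining $v_t(s)$ with $c\hat H_t$ in place of $H_t$. Since $c\lambda^p=1$, part 2 of Lemma 1 gives
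$$u_t(s)\le v_t(s+1)\qquad(s\ge\xi_1T). \tag{6}$$

Next integrate part 4, expand in the number $n$ of Poisson points, and drop the exponential prefactor. For $s\ge0$ this gives
$$v_{t+1}(s)\le\rho\delta^TK(T-s)+u_t(s)+\sum_{n\ge2}\frac1{n!}\big(u_t*\mu_t^{*(n-1)}\big)(s). \tag{7}$$
This includes round $0$ if we set $\mu_{-1}=0$ and $v_{-1}=0$.

**The induction.** We show that
$$v_t(s)\le T^{-2}F(s/T)\qquad(s\ge\xi_1T). \tag{8}$$
Suppose (8) holds in round $t$. By (6), $u_t$ obeys the same bound.

The width controls the low scores. By part 3 of Lemma 1,
$$\mu_t(0,\xi_2T]=c\,\mathbb E\big[\hat R_t\hat U_t^p;\,1<\hat U_t\le q^{\xi_2}\big]\le3c\varepsilon q^{p\xi_2}.$$
This is negligible because $p\xi_2$ is bounded away from $1-\omega$ from below.

For $y>\xi_2T$, at least half the mass of $K(y-\cdot)$ lies above $\xi_1T$. Up to a negligible term, then, $|\mu_t|\le2\int_{\xi_1T}^Tu_t=O(1/T)$. The exponential decay of $K$ now shows that both the supremum and the integral of $u_t$ over $s<\xi_1T$ are negligible.

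It follows that the terms $n\ge3$ in (7) total $O(T^{-4})$. For $n=2$, we use $F\le G$, and then the facts that $G$ is Lipschitz and $K$ has a bounded mean:
$$\begin{aligned}(u_t*\mu_t)(s)&\le T^{-2}\int G\Big(\frac{s-y}T\Big)\mu_t(dy)+O(T^{-4})\\&=T^{-2}\int G\Big(\frac{s-r}T\Big)u_t(r)\,dr+O(T^{-4})\\&\le T^{-3}(G*F)(s/T)+O(T^{-4}).\end{aligned}$$
Thus, for $\xi_1T\le s<T$,
$$v_{t+1}(s)\le\rho\delta^TK(T-s)+v_t(s+1)+\tfrac12T^{-3}(G*F)(s/T)+O(T^{-4}).$$

By the induction hypothesis, the same inequality holds in all earlier rounds. Iterate it until the score reaches $T$ or the round reaches $-1$, which takes at most $T$ steps. The values of $K$ sum to at most $1$, and $G*F$ is Lipschitz. Therefore
$$T^2v_{t+1}(s)\le b+\frac12\int_{s/T}^1G*F+o(1)\le F(s/T)$$
for large $q$, by (5) and the choice of $G$. This proves (8).

Finally, $H_t$ is nonincreasing, so (8) at $s=T/2$ gives $H_t(\sqrt q/\lambda)\le Cq^{-(p-1)/2}$. Since $p>2$, part 1 of Lemma 1 gives $\eta_t\le Cq^{-1/2}$. ∎

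*Proof of (b).* We restore the original meaning of $\lambda,\delta,p,T$. By ignoring some revealed labels, we may assume $\rho\delta^T=bT^{-2}$.

**Weighted messages.** Each message will be empty, or a label tagged with a weight $w$. The weight is exact in the following sense: given the tag, the label is a copy of the sender's with probability $w$, and is uniform otherwise. By symmetry, the tag is independent of the sender's label. Relative to the receiver's label, the weight is $\lambda w$.

The following operations preserve exactness.

* A revealed node may send its label with weight $1$.
* A node may forward a message, chosen without looking at the labels, with its received weight.
* A node may erase its message with a probability that depends on the weights. It may also lower the weight from $w$ to $w'$, by randomizing the label with probability $1-w'/w$.
* A node that receives exactly two nonempty messages, with received weights $x$ and $y$, may *merge* them if their labels agree.

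The labels in a merge agree with probability $(1+(q-1)xy)/q$. By Bayes' rule, the common label then has weight
$$w=1-\frac{(1-x)(1-y)}{1+(q-1)xy}\ge\frac{qxy}{1+qxy}. \tag{9}$$

The rule has two phases. The first escapes from the weak fixed point, and the second grows the signal to constant size.

**First phase.** Say that weight $\lambda^{T-s}$ has *score* $s$. Crossing an edge lowers the score by $1$. Messages whose received score would be below $s_0=T/p+\sqrt T$ are erased.

Let $\pi_t$ be the intensity of received scores in round $t$, and now put $\mu_t(ds)=c^s\pi_t(ds)/q$. A message of score $s$, sent with probability $m$, contributes mass $c^sm/q$ at the point $s-1$.

As long as $|\mu_t|\le T^2$, we have $|\pi_t|\le T^2c^{-\sqrt T}$. Hence $(1-\rho)e^{-|\pi_t|}\ge\kappa$, where $\kappa=1-T^{-2}$. Revealed nodes send score $T$, and unrevealed nodes that receive exactly one nonempty message forward it. Unrevealed nodes that receive exactly two, with scores satisfying $s_1+s_2\le T-\sqrt T$, try to merge them. This succeeds with probability at least $1/q$, and by (9) it gives score at least $s_1+s_2-1/T$.

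By erasing messages and lowering weights, we can therefore realize exactly the recursion
$$\mu_{t+1}=D\big(\kappa\mu_t+I(\mu_t)\big),\qquad\mu_{-1}=0. \tag{10}$$
Here $D$ shifts a measure down by $1$ and deletes its mass below $s_0$. The measure $I(\mu)$ is the sum of two parts:

* an atom of mass $bT^{-2}$ at $T$;
* the image of $\frac12\kappa c^{-1/T}\mu\otimes\mu$, restricted to $s_1+s_2\le T-\sqrt T$, under the map $(s_1,s_2)\mapsto s_1+s_2-1/T$.

We claim that $|\mu_t|>T^2$ for some $t$. The recursion is monotone, so otherwise $\mu_t$ increases to a finite fixed point $\mu$. Writing $I=I(\mu)$, we then have $\mu=\sum_{j\ge1}\kappa^{j-1}D^jI$. Put $W(r)=I([r+1,T])$. For $r\ge s_0$,
$$\mu([r,r+1))\ge\kappa^TW(r).$$

Multiply this inequality at $r_1$ by the same inequality at $r_2$. Integrate over the region
$$\Omega_r=\{r_1,r_2\ge s_0:\ r+2\le r_1+r_2\le T-\sqrt T-2\}.$$
By Fubini's theorem,
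$$\kappa^{2T}\iint_{\Omega_r}W(r_1)W(r_2)\le(\mu\otimes\mu)\{r+2\le s_1+s_2\le T-\sqrt T\}.$$
So for $s_0\le r\le T-1$, the definition of $I$ gives
$$W(r)\ge bT^{-2}+\frac{\kappa'}2\iint_{\Omega_r}W(r_1)W(r_2),\qquad\kappa'=\kappa^{2T+1}c^{-1/T}\to1 .$$

Thus $\kappa'W(s_0+y)$ satisfies (4) with source term $\kappa'bT^{-2}$, with $\ell=T-\sqrt T-2-2s_0$, and with $h=s_0-2$. By Lemma 2,
$$\kappa'b\le B(\ell/T,h/T)\to B(1-2/p,\,1/p)=b_c(0).$$
This is false for large $q$, which proves the claim.

Stop in the first round with $|\mu_t|>T^2$. Some interval $[r,r+1)$ with $r\le T-1$ has $\mu_t$-mass at least $T$. In that round, let the nodes send only the messages with outgoing scores in $[r+1,r+2)$, all lowered to $r+1$. Each node now sends a nonempty message with some probability $m\ge qTc^{-r-2}$, and all these messages have weight $w=\lambda^{T-r-1}$. Hence
$$V:=mw^p\ge Tq^{1-p}/c. \tag{11}$$

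**Second phase.** Given such a state $(m,w)$, let every node forward a random nonempty incoming message, if it has one. This maps $(m,w)$ to $(1-e^{-cm},\lambda w)$. Note that $1/(1-e^{-cm})\le1+1/(cm)$. So after $\lceil\log_c(1/m)\rceil$ rounds the density is at least $a$, and the received weight is some $x\ge\lambda^2V^{1/p}$.

Now perform one round of merging, in which all other nodes send empty messages. By (9), the new state $(m',w')$ has
$$m'\ge a\,\frac{1+qx^2}{q},\qquad w'\ge\frac{qx^2}{1+qx^2}.$$
Therefore
$$V'=m'w'^p\ge a\min\big(q^{p-1}x^{2p},\,x^2\big)\ge a\min\big(q^{p-1}V^2,\,V^{2/p}\big).$$
Since $p>2$, this gives $V'\ge2V$ whenever $Cq^{1-p}\le V\le\eta_*$, for a suitable constant $\eta_*$. By (11), we start above the lower end of this range. After finitely many repetitions $V>\eta_*$, and the accuracy is at least $mw\ge V$. ∎

## VII. Discussion

With many groups, the choice of tiebreaking changes the order of magnitude of the supervision that a one-label rule needs. Above the Kesten–Stigum threshold, random ties require a constant fraction of revealed labels. Ties broken by age succeed with a fraction $1/q$, and the best one-label rule needs a fraction of order $q^{1-p}/\ln^2q$. Below the threshold, every rule of bounded width needs a constant fraction. Here the condition $\delta^2>c$ expresses a balance between the decay of a label as it travels and the rate at which two copies of it meet.

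The critical fraction in Theorem 3 is positive. In contrast, unrestricted local algorithms benefit from arbitrarily few revealed labels when $\delta>\sqrt c$ [5]. Thus the trend seen in [3], that the easy phase recedes as $q$ grows, is shared by all symmetric rules of width at most $q^\omega$ with $\omega<1$. For fixed $\sqrt c<\delta<c$ and large $q$, none of them has an easy phase in the limit $\rho\to0$.

Several questions remain. The rule in Theorem 3(b) changes from round to round, and we do not know whether a fixed update attains the same constant. For $\omega>0$ we have shown only that $b_c(\omega)$ is a lower bound on the critical constant, although we expect it to be exact. Finally, our bounds do not cover lists of length comparable to $q$, where the critical fraction must eventually drop to zero.
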